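# Lee bounds under dynamic confounding

Claude

*Autonomous unpublished manuscript*

**Abstract:** If sample selection is ignorable given covariates that are themselves affected by the treatment, the average treatment effect in the total population is identified. We ask what such post-treatment covariates reveal about effects among the selected, such as wage effects among the employed. Ignorability alone does not improve on Lee's trimming bounds for the always-selected, but each of the causal graphs that justify it does. For every such graph and any number of ordered treatments, we derive the sharp bounds under monotone selection in closed form. Unlike trimming bounds, they can exclude the complete-case contrast, and they can be tightened by a treatment arm that is not part of the comparison. We also find all testable implications of these models, give sharp bounds on the effect among those actually selected, and construct confidence bounds by double machine learning.

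## 1 Introduction

Wages are recorded only for people who work, and quality of life only for patients who survive. Evaluations with such outcomes often target the always-selected, whose outcome would be observed under every treatment. The standard tool is the trimming bounds of Zhang and Rubin (2003) and Lee (2009), which can be tightened with baseline covariates. Yet the best predictors of employment and wages, such as recent work histories, are typically measured after treatment. Trimming within their cells is invalid, because the treatment moves people between cells.

Bia, Huber, and Lafférs (2020, henceforth BHL) use post-treatment covariates in another way. They assume that selection is ignorable given these covariates, a setting they call dynamic confounding, and estimate the average treatment effect (ATE) in the total population. They also study the effect in the selected population, but only with an instrument for selection, where it needs fewer assumptions than the ATE. In this paper we ask what dynamic confounding implies for the selected and the always-selected.

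The ranking of the two targets turns out to be reversed: the ATE is identified, while the effect among the selected generally is not. What can be learned depends on why selection is ignorable. Unobservables may link the covariates to the outcome, or to selection, or to neither. Our main result is a single formula that gives the sharp bounds for the always-selected in all these cases, under monotone selection and for any number of treatments. With ignorability alone, it returns Lee's bounds. In each of the three cases it is strictly tighter under mild conditions. An intermediate treatment arm, which is useless for trimming, can even shrink the bounds to a point. For inference we derive Neyman-orthogonal scores and use cross-fitting as in Chernozhukov et al. (2018).

Our paper belongs to the literature on tightening trimming bounds. Semenova (2025), Samii, Wang, and Zhou (2023), and Semenova, Khandamiryan, and Korobka (2026) use baseline covariates, the last without monotonicity. Yang and Small (2016) combine later survival with assumptions that rank mean outcomes across strata. The closest model is that of Tchetgen Tchetgen (2014), who also combines structural equations, post-treatment covariates, and monotonicity. He obtains point identification under a further restriction linking survival across treatment states, which we do not impose. In mediation analysis, the unknown joint distribution of the potential covariates leads to the bounds of Miles et al. (2017) and to the optimal transport problems in *Sharp mediation analysis with recanting witnesses* (2026). Our reduction to a transport problem follows the same logic. Basing one-sided inference on estimated dual solutions is the idea of Ji, Lei, and Spector (2023).

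Monotone selection adds an order constraint to the transport problem. Arnold, Molchanov, and Ziegel (2020) and Nutz and Wang (2022) solve such problems for two scalar distributions. The greedy matching in our proof is that of Nutz and Wang, whose Lemma 3.2 shows that it can be run in any order. Passing a matching through intermediate distributions also occurs in Ferrari and Martin (2007) and Nutz, Stebegg, and Tan (2020). To our knowledge, the explicit solution with an arbitrary outcome variable and any number of ordered distributions is new, as are the bounds it yields.

Section 2 sets out the models. Section 3 treats the selected population and Section 4 the always-selected. Section 5 discusses estimation, Section 6 computes two examples, and Section 7 concludes. All proofs are in the appendix.

## 2 Identification under dynamic confounding

We observe $(X,D,M,S,S\cdot Y)$. Here $X$ denotes baseline covariates, $D\in\{0,\dots,Q\}$ the treatment, $M$ post-treatment covariates, $S$ the binary selection indicator, and $Y$ the outcome. We complete the nonparametric model of BHL by an equation for $M$:
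$$M=\xi(D,X,W),\qquad S=\psi(D,X,M,V),\qquad Y=\phi(D,X,M,U).\tag{1}$$
The unobservables $U,V,W$ are random vectors. Setting $D=d$ in all three equations gives $M(d)$, $S(d)$, and $Y(d)$, and we suppose that $E[Y(d)^2]<\infty$.

A *structure* consists of the functions in (1) and a distribution of $(X,D,U,V,W)$. The *identified set* of a parameter collects its values over all structures that satisfy the maintained assumptions and generate the observed distribution. We write
$$p_d(X)=\Pr(D=d|X),\quad \pi(D,X,M)=\Pr(S=1|D,X,M),\quad \mu(D,X,M)=E[Y|D,S=1,X,M].$$
The first three assumptions are maintained throughout.

**Assumption 1 (unconfounded treatment):** $(U,V,W)\perp D\mid X$.

This holds, for example, if the treatment is randomized within cells of $X$.

**Assumption 2 (ignorable selection):** $Y\perp S\mid D,X,M$.

**Assumption 3 (common support):** $p_d(X)>0$ for all $d$ and $\pi(D,X,M)>0$, almost surely.

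These two correspond to Assumptions 8 and 9 of BHL. Together with Assumption 1, they identify the distribution of $(M(d),S(d),Y(d))$ given $X$ for each $d$. Indeed, $M(d)$ is distributed as $M$ given $D=d$ and $X$. Given also $M(d)$, the variables $S(d)$ and $Y(d)$ are independent, with the observed selection probability and the outcome distribution observed among the selected.

Consider now the causal graph of (1), with possible unobserved confounders among $M$, $S$, and $Y$. It implies Assumption 2 by d-separation exactly when two conditions hold. No confounder may link $S$ and $Y$. And $M$ may not be confounded with both of them, since it would then be a collider. This leaves two possibilities.

**Assumption 4 (exogenous selection shock):** $V\perp(U,W)\mid X$.

Assumption 4 allows unobserved ability to drive both work histories and wages.

**Assumption 5 (exogenous outcome shock):** $U\perp(V,W)\mid X$.

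Assumption 5 allows an unobserved taste for work to drive both work histories and employment. Either assumption implies Assumption 2, and neither restricts how $M(0),\dots,M(Q)$ depend on each other.

We thus have four models, according to whether neither, one, or both of Assumptions 4 and 5 are imposed. To treat them together, let $\Pi_d=\pi(d,X,M(d))$ and $\mu_d=\mu(d,X,M(d))$, and define
$$A_d=\begin{cases}\Pi_d&\text{if Assumption 4 is imposed,}\\ S(d)&\text{otherwise,}\end{cases}\qquad R_d=\begin{cases}\mu_d&\text{if Assumption 5 is imposed,}\\ Y(d)&\text{otherwise.}\end{cases}$$
The distribution of $(A_d,R_d)$ given $X$ is identified. A *coupling* is a joint distribution of the $Q+1$ pairs given $X$ with these marginals. It is *ordered* if $A_0\le\dots\le A_Q$ almost surely.

**Lemma 1.** *The following holds in each of the four models.*

*(a) $E[S(e)Y(d)|X]=E[A_eR_d|X]$ for all $d,e$. If Assumption 5 is not imposed, $Y(d)$ and $R_d$ may be replaced by the same bounded function of them. If $S(0)\le\dots\le S(Q)$, then $A_0\le\dots\le A_Q$.*

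*(b) Every coupling arises from a structure in the model that generates the observed distribution. If the coupling is ordered, the structure can be chosen with $S(0)\le\dots\le S(Q)$.*

However many covariates $M$ contains, the problem therefore involves only two scalars per arm. Appendix A.1 proves the lemma. It also shows that under Assumption 4 the lemma covers gradual attrition, where later components of $M$ are missing after dropout.

## 3 Bounds for the selected population

Let $Q=1$ and consider BHL's parameter $\Delta_{S=1}=E[Y(1)-Y(0)|S=1]$. Put $T_d=(p_d(X)A_d,R_d)$, and let $J(a,r)=(-r,a)$ be the quarter turn of the plane. Denote by $\mathcal W_2(\cdot,\cdot|X)$ the quadratic Wasserstein distance between conditional distributions, and set
$$C^{\pm}(X)=\tfrac12\Big\{E\big[|T_0|^2+|T_1|^2\,\big|X\big]-\mathcal W_2^2(\pm JT_0,T_1|X)\Big\}.$$

**Theorem 1.** *In each of the four models, the identified set of $\Delta_{S=1}$ is*
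$$\left[\frac{E[(2D-1)SY]-E[C^-(X)]}{\Pr(S=1)},\ \frac{E[(2D-1)SY]+E[C^+(X)]}{\Pr(S=1)}\right].$$
*It is a point if and only if, given almost every value of $X$, one of $T_0,T_1$ is constant or their supports lie in parallel lines.*

The proof is in Appendix A.2. Without post-treatment covariates and under Assumptions 4 and 5, both $T_d$ are constant given $X$, so the effect is identified. With post-treatment covariates, identification can fail even if the two arms look identical.

For an example, impose Assumptions 4 and 5, drop $X$, and let $p_1=1/2$. In each arm, let $M=(M',M'')$ be uniform on $\{-1,1\}^2$, with $\pi=1/2+M'/4$ and $\mu=M''$. The ATE is zero, but
$$\Delta_{S=1}=\tfrac14E[M'(0)M''(1)-M'(1)M''(0)]$$
ranges over $[-1/2,1/2]$. The endpoints occur when $M(1)=\pm JM(0)$.

## 4 Bounds under monotone selection

We return to general $Q$ and add the assumption that underlies trimming.

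**Assumption 6 (monotonicity):** $S(0)\le S(1)\le\dots\le S(Q)$ almost surely.

The always-selected are then those with $S(0)=1$. With $s_d(X)=\Pr(S=1|D=d,X)$, their share is $\rho=E[s_0(X)]>0$. Their average effect from treatment $k\ge1$ is $\theta_k-\theta_0$, where
$$\theta_d=E[Y(d)|S(0)=1].$$
Since $\theta_0=E[E[SY|D=0,X]]/\rho$ is identified, it remains to bound $\theta_k$. For $t\in[0,1]$ and $y\in\mathbb R$, define
$$H_k(t,y|X)=\inf_{t=t_0\le t_1\le\dots\le t_k\le1}\left\{\sum_{j=0}^{k-1}\Pr(t_j<A_j\le t_{j+1}|X)+\Pr(A_k>t_k,R_k>y|X)\right\}\tag{2}$$
and
$$G_k(y)=\frac1\rho\,E\left[\int_0^1H_k(t,y|X)\,dt\right].$$
Each probability in (2) refers to one arm and is identified.

**Theorem 2.** *Add Assumption 6 to any of the four models.*

*(a) The model can generate the observed distribution if and only if, almost surely, $\Pr(A_d>t|X)$ is nondecreasing in $d$ for all $t$. Suppose below that this holds.*

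*(b) $G_k$ is the survival function of a distribution. Let $\overline\theta_k$ be its mean, and let $-\underline\theta_k$ be the same quantity computed for the outcome $-Y$. The identified set of $\theta_k$ is $[\underline\theta_k,\overline\theta_k]$. In particular, for $Y\ge0$,*
$$\overline\theta_k=\frac1\rho\,E\left[\int_0^\infty\!\!\int_0^1H_k(t,y|X)\,dt\,dy\right].$$

*(c) If Assumption 5 is not imposed, then $\Pr(Y(k)>y|S(0)=1)\le G_k(y)$, and one structure attains equality for all $y$ at once.*

Part (c) makes the implied bounds on quantiles sharp as well. Appendix A.3 gives the proof, which constructs the extremal population. Individuals in arm $k$ are served in decreasing order of $R_k$. Each takes the largest remaining value of $A_{k-1}$ that does not exceed their own $A_k$, and this is repeated down to arm $0$.

Without Assumption 4, the $A_d$ are binary. For $t<1$, formula (2) then becomes
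$$H_k(t,y|X)=\min\{s_0(X),\ \Pr(S(k)=1,R_k>y|X)\}.$$
For $R_k=Y(k)$, this is Lee's trimming within cells of $X$. So Assumption 2 alone adds nothing, although it identifies the ATE. Under Assumption 5, one trims the fitted values $\mu$ in place of the outcomes.

Under Assumption 4, the bounds take a new form. They depend on the whole distribution of the selection propensity score in every arm from $0$ to $k$. The testable implication also becomes stronger: the scores must be stochastically ordered across arms, not just ordered on average.

In all four models, the Cauchy–Schwarz inequality bounds the length of the identified set by $2E[\mathrm{sd}(A_0|X)\,\mathrm{sd}(R_k|X)]/\rho$. Under Assumptions 4 and 5, the set is therefore short if $M$ adds little to $X$ in predicting either selection or the outcome. The next theorem sharpens the comparison with trimming.

**Theorem 3.** *Let $Q=1$. In (a) and (b), impose Assumption 6 and let the model be compatible with the data.*

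*(a) Suppose that $s_0(X)<s_1(X)$ with positive probability, and that $Y$ given $(D=1,S=1,X,M)$ has a continuous distribution whose support does not depend on $M$. Then either of Assumptions 4 and 5 moves both of Lee's bounds strictly inward.*

*(b) Suppose that a measurable function $c(y,x)\in[0,1]$, nondecreasing in $y$, satisfies*
$$\min\{A_1,c(R_1,X)\}\overset{d}{=}A_0\quad\text{given }X.\tag{3}$$
*Then $\overline\theta_1=E[R_1\min\{A_1,c(R_1,X)\}]/\rho$.*

*(c) Under Assumption 4 and without Assumption 6, the smallest value of $\Pr(S(0)>S(1))$ compatible with the data is*
$$E\left[\int_0^1\big\{\Pr(\Pi_0>t|X)-\Pr(\Pi_1>t|X)\big\}^+dt\right].$$

Appendix A.4 contains the proof. Under Assumption 4, part (b) replaces trimming by capping. Individuals with low outcomes are kept, but their weight $\Pi_1$ is capped at a level that rises with the outcome. By part (c), post-treatment covariates can reveal people whom the treatment pushes out of the sample, even if it raises the selection rate in every cell of $X$.

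## 5 Estimation of the bounds with K-fold cross-fitting

Let $Q=1$ and $Y\in[0,1]$, and impose Assumption 6 and at least one of Assumptions 4 and 5. We estimate $\overline\Delta=\overline\theta_1-\theta_0$ from an i.i.d. sample of size $n$. The lower bound follows by using $1-Y$ and changing the sign.

Formula (2) is not smooth in $\pi$ and $\mu$, so we work with its dual. A *weight function* is a measurable function $\omega(a,y,x)\in[0,a]$ that is nondecreasing in $a$. For $(a,r)\in[0,1]^2$, and suppressing $x$, put
$$g_0(a,r)=a-ar-\int_0^1\omega(a,y)\,dy,\qquad g_1(a,r)=\int_0^r\omega(a,y)\,dy,$$
$$B(\omega)=\frac1\rho E\big[g_0(A_0,R_0)+g_1(A_1,R_1)\big].$$
We call $\omega$ *smooth* if the gradients of $g_0$ and $g_1$ are bounded and Lipschitz in $(a,r)$, uniformly in $x$.

**Lemma 2.** *Every weight function satisfies $B(\omega)\ge\overline\Delta$, and the infimum over smooth weight functions equals $\overline\Delta$.*

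For smooth $\omega$, abbreviate $\pi=\pi(d,X,M)$ and $\mu=\mu(d,X,M)$, and define
$$\Gamma_d=\begin{cases}g_d(\pi,\mu)+\partial_ag_d(\pi,\mu)(S-\pi)+\partial_rg_d(\pi,\mu)\,S(Y-\mu)/\pi&\text{under Assumptions 4 and 5,}\\ S\,g_d(\pi,Y)/\pi+h\cdot(S-\pi)&\text{under Assumption 4 only,}\\ S\{g_d(1,\mu)+\partial_rg_d(1,\mu)(Y-\mu)\}&\text{under Assumption 5 only,}\end{cases}$$
where
$$h=h(d,X,M)=E[\partial_ag_d(\pi,Y)-g_d(\pi,Y)/\pi\mid D=d,S=1,X,M].$$
Let $\nu_d(X)=E[\Gamma_d|D=d,X]$, the analogue of BHL's nested conditional mean. The scores for the numerator and denominator of $B(\omega)$ are
$$\zeta=\sum_{d=0}^1\left\{\frac{I\{D=d\}[\Gamma_d-\nu_d(X)]}{p_d(X)}+\nu_d(X)\right\},\qquad \chi=\frac{I\{D=0\}[S-s_0(X)]}{p_0(X)}+s_0(X).$$

**Algorithm 1: Estimation of the upper bound**

1. Divide the sample into a fixed number $K\ge2$ of folds of equal size.
2. For each fold $\ell$, use the other folds to choose a smooth $\hat\omega_\ell$, for instance by minimizing an estimate of $B$ over a parametric family. Use the same data to estimate the nuisance functions in $\zeta$ and $\chi$.
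3. Evaluate the resulting scores $\hat\zeta_i$ and $\hat\chi_i$ on fold $\ell$.
4. Report $\hat B=\sum_i\hat\zeta_i/\sum_i\hat\chi_i$ and $\hat\sigma^2=n\sum_i(\hat\zeta_i-\hat B\hat\chi_i)^2/(\sum_i\hat\chi_i)^2$.

Below, $\|\cdot\|$ is the $L_2$ norm over a new observation, with $\pi$, $\mu$, and $h$ evaluated at the realized treatment. The targets $\nu_d$ and $h$ are those defined by $\hat\omega_\ell$. Conditions on functions that do not enter the score are dropped.

**Assumption 7 (regularity and accuracy of the learners):** There are constants $\epsilon,C>0$ such that the following holds for every fold and for $d=0,1$.

(a) The functions $p_d,\hat p_d,\pi,\hat\pi$ lie in $[\epsilon,1]$, and $\hat\mu$ lies in $[0,1]$. The other estimates are bounded by $C$. The gradient of $\hat g_d$ is bounded by $C$ and $C$-Lipschitz.

(b) There is a nonrandom smooth $\omega^*$, common to all folds, with
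$$\Big\|\sup_{a,r}\big(|\hat g_d-g_d^*|+|\nabla\hat g_d-\nabla g_d^*|\big)\Big\|=o_p(1).$$
Its score $\zeta^*$ satisfies $\mathrm{Var}(\zeta^*-B(\omega^*)\chi)>0$.

(c) All nuisance estimates are consistent in $\|\cdot\|$, and
$$\|\hat\pi-\pi\|^2+\|\hat\mu-\mu\|^2+\|\hat\pi-\pi\|\,\|\hat h-h\|+\|\hat p_d-p_d\|\big(\|\hat\nu_d-\nu_d\|+\|\hat s_0-s_0\|\big)=o_p(n^{-1/2}).$$

Part (c) holds if all learners converge faster than $n^{-1/4}$. Part (b) requires no rate, and $\omega^*$ need not be optimal.

**Theorem 4.** *Let Assumption 7 hold, and put $B_n=K^{-1}\sum_\ell B(\hat\omega_\ell)\ge\overline\Delta$.*

*(a) $\sqrt n(\hat B-B_n)/\hat\sigma\to N(0,1)$ in distribution. Hence $\hat B+z_{1-\alpha}\hat\sigma/\sqrt n$, with $z_{1-\alpha}$ the standard normal quantile, is an upper confidence bound for $\overline\Delta$ with asymptotic level at least $1-\alpha$.*

*(b) Suppose further that Assumption 4 holds, that $\Pi_0$ and $\Pi_1$ have uniformly bounded densities given $X$, and that (3) holds with $c$ strictly increasing in $y$. Let $\hat\omega_\ell=\min\{a,\hat c_\ell(y,x)\}$, where $\hat c_\ell\in[0,1]$ and*
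$$\int_0^1\|\hat c_\ell(y,X)-c(y,X)\|^2dy=o_p(n^{-1/2}).$$
*Then $\sqrt n(\hat B-\overline\Delta)/\hat\sigma\to N(0,1)$ in distribution.*

Appendix A.5 proves Lemma 2 and Theorem 4. A poorly chosen weight function makes the confidence bound conservative but not invalid. The weight function in (b) is smooth if the slope of $\hat c_\ell$ in $y$ lies between two positive constants.

## 6 Numerical illustration

We evaluate the population bounds in two designs without baseline covariates.

In the first design, $Q=1$ and $Y$ is binary. The score $\Pi_0$ is uniform on $[0.3,0.7]$ and $\Pi_1$ is uniform on $[0.4,0.8]$. The fitted value $\mu_1$ is uniform on $[0,1]$ and independent of $\Pi_1$. Under Assumption 4, the expression in (2) first rises and then falls in $t_1$, so
$$H_1(t,y)=\min\{\Pr(\Pi_0>t),\ \Pr(\Pi_1>t)\Pr(R_1>y)\}.$$
Table 1 reports the resulting bounds.

**Table 1: Identified sets for $\theta_1$ in the first design**

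| Added to Assumptions 1–3 and 6 | Identified set |
|---|---|
| Nothing (Lee's bounds) | [0.400, 0.600] |
| Assumption 5 | [0.417, 0.583] |
| Assumption 4 | [0.425, 0.575] |
| Assumptions 4 and 5 | [0.449, 0.551] |

The two assumptions together roughly halve Lee's interval. The order constraint matters here, since unconstrained transport would give $[0.433,0.567]$ in the last row. In that row, (3) holds with $c(y)=0.3+0.4y$ for $y\le1/4$ and $c(y)=0.8-0.1/y$ otherwise, so the design meets the population conditions of Theorem 4(b).

In the second design, $Q=2$. In every arm, $M$ is a fair coin and $Y=M$. The selection probabilities at $M=0$ and $M=1$ are $(0.2,0.5)$ in arm 0, $(0.4,0.6)$ in arm 1, and $(0.5,0.8)$ in arm 2. Lee's bounds on $\theta_2$ are $[2/7,1]$, with or without arm 1. Under Assumption 4, arms 0 and 2 alone give $[2/7,5/7]$.

Arm 1 now removes the remaining ambiguity. An individual with $\Pi_0=0.5$ must have $\Pi_1=0.6$ and hence $\Pi_2=0.8$, so $\theta_2=5/7$. Since $\theta_0=5/7$, the effect on the always-selected is identified as zero. The complete-case contrast, which Lee's bounds always contain, is $8/13-5/7<0$.

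## 7 Conclusion

We characterized what post-treatment covariates reveal about selected populations under dynamic confounding. Effects in these populations are generally only partially identified, although the ATE is identified. Under monotone selection, one formula gives the sharp bounds for the always-selected in each of the causal graphs behind ignorability, and it improves on trimming.

The gain rests on Assumption 4 or 5, which randomizing the treatment does not guarantee. Sharpness refers to model (1), which treats $M$ as one block, and further restrictions on its components could narrow the bounds. Our confidence bounds allow arbitrary smooth weight functions, but we established root-$n$ estimation of the sharp bound itself only for two arms under condition (3).

# Appendix

## A Proofs of theorems

We use the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1). It states that a Borel subset of a product of two standard Borel spaces, with nonempty sections over the first factor, has a universally measurable selector. Such a selector agrees almost surely with a Borel one.

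### A.1 Proof of Lemma 1

**Part (a).** Under Assumption 4, $\Pr(S(e)=1|X,U,W)$ is obtained by integrating $\psi(e,X,M(e),\cdot)$ over the distribution of $V$ given $X$. It is thus a function of $(X,M(e))$, and by Assumption 1,
$$\Pr(S(e)=1|X,U,W)=\Pi_e.\tag{A.1}$$
In the same way, Assumption 5 gives $E[Y(d)|X,V,W]=\mu_d$.

Now $Y(d)$ is a function of $(X,U,W)$, and $S(e)$ is a function of $(X,V,W)$. Iterated expectations therefore prove the identity, and its extension to bounded functions, when only one assumption is imposed. If both are imposed, first replace $Y(d)$ by $\mu_d$, which is a function of $(X,W)$, and then use (A.1). If neither is imposed, there is nothing to prove. Finally, (A.1) carries the order of the $S(d)$ over to the $\Pi_d$.

**Part (b).** Keep the distribution of $(X,D)$. Given $X$ and independently of $D$, draw the pairs $(A_d,R_d)$ from the coupling. For each $d$, then draw $(M_d,S_d,Y_d)$ from the identified distribution of $(M(d),S(d),Y(d))$ given $(X,A_d,R_d)$. Define the structure as follows.

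- Put $W=(M_0,\dots,M_Q)$ and $\xi(d,x,w)=w_d$.
- If Assumption 4 is imposed, let $V$ be an independent uniform variable and $\psi(d,x,m,v)=I\{v\le\pi(d,x,m)\}$. Otherwise, let $V=(S_0,\dots,S_Q)$ and $\psi=v_d$.
- If Assumption 5 is imposed, let $U$ be another independent uniform variable and $\phi(d,x,m,\cdot)$ the quantile function of $Y$ given $(D,S,X,M)=(d,1,x,m)$. Otherwise, let $U=(Y_0,\dots,Y_Q)$ and $\phi=u_d$.

In every case, $S(d)$ and $Y(d)$ are independent given $(X,M(d))$ and have the identified conditional distributions. The structure thus generates the observed distribution and satisfies all imposed assumptions. Its pairs $(A_d,R_d)$ are the ones drawn. If these are ordered, so are the $S(d)$, which equal either $A_d$ or $I\{V\le A_d\}$. ∎

**Gradual attrition.** Let $M=(M^1,\dots,M^T)$ and $1=S^0\ge S^1\ge\dots\ge S^T=S$. Suppose that $S^\tau=\psi_\tau(D,X,M^1,\dots,M^\tau,V)$, and that $M^\tau$ is observed only if $S^{\tau-1}=1$. Under Assumption 4, $\Pi_d^\tau=\Pr(S^\tau(d)=1|X,U,W)$ is a function of $(X,M^1(d),\dots,M^\tau(d))$. Hence $\Pi_d^\tau/\Pi_d^{\tau-1}$ is the observable conditional probability of staying in period $\tau$.

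The product of these probabilities is $\Pi_d$. Weighting complete cases by its inverse identifies the distribution of $(M(d),Y(d))$ given $X$. The proof above then applies with $S^\tau(d)=I\{V\le\Pi_d^\tau\}$, where monotonicity refers to the final period.

### A.2 Proof of Theorem 1

By Assumption 1 and Lemma 1(a),
$$\Pr(S=1)\Delta_{S=1}=E[(p_0A_0+p_1A_1)(R_1-R_0)]=E[(2D-1)SY]+E\langle JT_0,T_1\rangle.$$
We have $\pm2\langle JT_0,T_1\rangle=|T_0|^2+|T_1|^2-|{\pm JT_0}-T_1|^2$. Given $X$, the mean of the inner product therefore has maximum $C^+(X)$ and minimum $-C^-(X)$ over couplings. The pairs consisting of a value $x$ and an optimal coupling at $x$ form a Borel set with nonempty sections, so optimal couplings can be chosen measurably. Their mixtures give all intermediate values, and Lemma 1(b) realizes each of them.

For the last claim, fix $X$ and let $L_d$ be the linear span of the differences of support points of $T_d$. If $JL_0\perp L_1$, then $\langle J(T_0-ET_0),T_1-ET_1\rangle=0$ almost surely, so all couplings give the same value.

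Conversely, suppose that all couplings give the same value. Take the couplings with density $1+f_0(T_0)f_1(T_1)$ relative to the independent one, where each $f_d$ has mean zero and $|f_d|\le1$. They show that $\langle JE[f_0T_0],E[f_1T_1]\rangle=0$. The vectors $E[f_dT_d]$ span $L_d$, because a vector orthogonal to all of them has a constant inner product with $T_d$. Hence $JL_0\perp L_1$. In the plane, this means that $L_0=\{0\}$, or $L_1=\{0\}$, or $L_0=L_1$ is a line. ∎

### A.3 Proof of Theorem 2

We first solve the transport problem at a fixed value of $X$, which we suppress.

**Lemma 3.** *Fix the distributions of $A_0,\dots,A_{k-1}$ and of $(A_k,R_k)$, where the $A_j\in[0,1]$ are stochastically increasing in $j$. Every joint distribution with these marginals and $A_0\le\dots\le A_k$ satisfies*
$$\Pr(A_0>t,R_k>y)\le H_k(t,y),$$
*and one of them attains equality for all $(t,y)$.*

**Step 1: the inequality.** Let $t=t_0\le\dots\le t_k$, and suppose that $A_0>t$ and $R_k>y$. If $A_k>t_k$, the last event in (2) occurs. Otherwise, there is a first $j$ with $A_{j+1}\le t_{j+1}$, and then $t_j<A_j\le A_{j+1}\le t_{j+1}$. A union bound gives the inequality.

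**Step 2: two finite lists.** Let units $i=1,\dots,n$ hold values $b_i\in[0,1]$. Consider a second list of $n$ entries in $[0,1]$ that can be matched to the units so that no unit's entry exceeds its value. In the order $i=1,\dots,n$, give unit $i$ the largest unassigned entry $a_i\le b_i$.

This rule never gets stuck. Suppose that a feasible matching of the remaining units gives unit $i$ the entry $a'$ and gives $a_i$ to another unit. Then $a'\le a_i$, so exchanging the two entries preserves feasibility. The claim follows by induction.

We next show that for every $r\le n$ and $t\in[0,1]$,
$$\#\{i\le r:a_i>t\}=\min_{t\le t'\le1}\Big[\#\{i\le n:t<a_i\le t'\}+\#\{i\le r:b_i>t'\}\Big].\tag{A.2}$$
The left side is at most the right side because $a_i\le b_i$. If the first $r$ units take all entries above $t$, then $t'=1$ gives equality.

Otherwise, let $u$ be the smallest entry above $t$ that they leave unassigned. All entries in $(t,u)$ go to these units. Moreover, $u$ was available to each of them, so for $i\le r$ we have $a_i\ge u$ if and only if $b_i\ge u$. The left side of (A.2) thus equals
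$$\#\{i\le n:t<a_i<u\}+\#\{i\le r:b_i\ge u\}.$$
This is the bracket in (A.2) for $t'$ just below $u$.

**Step 3: several lists.** Suppose that the marginals are those of $n$ equally likely vectors $(A_0,\dots,A_k,R_k)$ with $A_0\le\dots\le A_k$. Number the pairs $(A_k,R_k)$ by decreasing $R_k$. Use Step 2 to assign the values of $A_{k-1}$ to these units. Keeping the numbering, then assign the values of $A_{k-2}$ below those of $A_{k-1}$, and so on.

For every $y$, the units with $R_k>y$ form an initial segment $\{1,\dots,r\}$. Applying (A.2) $k$ times gives $\Pr(A_0>t,R_k>y)=H_k(t,y)$ for all $(t,y)$.

**Step 4: general marginals.** The comonotone coupling of the $A_j$ is ordered. Add $R_k$ to it through the conditional distribution given $A_k$, and draw an i.i.d. sequence from the result. By the Glivenko–Cantelli theorem, we can fix a realization along which the empirical probabilities of rectangles converge uniformly. The empirical versions $H_k^{(n)}$ of (2) then converge uniformly to $H_k$.

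Let $\gamma_n$ be the distribution that Step 3 constructs from the first $n$ draws. Its marginals converge, so a subsequence of $\gamma_n$ converges weakly to some $\gamma$. This limit has the required marginals and is concentrated on the closed set $\{A_0\le\dots\le A_k\}$. If $t$ is not an atom of $A_0$ and $y$ is not an atom of $R_k$, then
$$\gamma(A_0>t,R_k>y)=\lim_n H_k^{(n)}(t,y)=H_k(t,y).$$
Both sides are right-continuous in $(t,y)$, the right side because it is a uniform limit of joint survival functions. Both vanish at $t=1$. They therefore agree everywhere, which proves Lemma 3. ∎

**Part (a) of the theorem.** Necessity follows from Lemma 1(a). For sufficiency, couple the $A_d$ comonotonically given $X$, draw each $R_d$ given $(X,A_d)$, and apply Lemma 1(b).

**Parts (b) and (c).** In any structure satisfying the assumptions, Lemmas 1(a) and 3 give
$$\frac1\rho E[A_0I\{R_k>y\}]=\frac1\rho E\left[\int_0^1\Pr(A_0>t,R_k>y|X)\,dt\right]\le G_k(y).\tag{A.3}$$
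The left side is the survival function of a distribution with mean $E[A_0R_k]/\rho=\theta_k$. Without Assumption 5, it equals $\Pr(Y(k)>y|S(0)=1)$.

To attain (A.3), note that the infimum in (2) may be restricted to rational $t_1,\dots,t_k$ by right-continuity. Hence $H_k$ is Borel. Consider the pairs $(x,\gamma)$ such that $\gamma$ is ordered, has the marginals belonging to $x$, and attains $H_k(t,y|x)$ at all rational $(t,y)$. By right-continuity, such a $\gamma$ attains it at all $(t,y)$. These pairs form a Borel set, whose sections are nonempty by Lemma 3, so we can select $\gamma$ measurably in $x$.

Extend the selection to a full ordered coupling. For $j\ge k$, draw $A_{j+1}$ given $(X,A_j)$ as in the comonotone coupling. For $j\ne k$, draw $R_j$ given $(X,A_j)$. Lemma 1(b) now yields a structure with equality in (A.3) for all $y$.

This proves (c). It also shows that $G_k$ is a survival function and that $\overline\theta_k$ is the maximum of $\theta_k$. The outcome $-Y$ gives the minimum. Mixtures of ordered couplings are ordered and $\theta_k$ is linear in the coupling, so all intermediate values occur. ∎

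### A.4 Proof of Theorem 3

**Part (a).** Where $s_0(X)=s_1(X)$, we have $S(0)=S(1)$, and $E[S(0)Y(1)|X]$ equals Lee's bound. Elsewhere, continuity gives a finite $q=q(X)$ such that $S^*=S(1)I\{Y(1)>q\}$ has conditional mean $s_0(X)$. Lee's upper bound on $E[S(0)Y(1)|X]$ is $E[S^*Y(1)|X]$, and
$$E[(S^*-S(0))Y(1)|X]=E[(S^*-S(0))(Y(1)-q)|X]\ge E[S(0)(q-Y(1))^+|X].$$
Note that $\Pr(Y(1)<q|X)\ge s_1(X)-s_0(X)>0$.

Under Assumption 4, the last expectation in the display equals $E[\Pi_0(q-Y(1))^+|X]$, which is positive because $\Pi_0>0$. Under Assumption 5, it equals
$$E\big[S(0)\,E[(q-Y(1))^+|X,M(1)]\,\big|X\big].$$
This is positive because the support of the outcome does not depend on $M$ and $s_0(X)>0$. So no structure attains Lee's upper bound, while some structure attains $\overline\theta_1$. The lower bound is symmetric.

**Part (b).** Fix $X$ and take the ordered coupling $A_0=\min\{A_1,c(R_1)\}$. The sets $\{r:c(r)>t\}$ and $\{r:r>y\}$ are nested, so
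$$\Pr(A_0>t,R_1>y)=\min\{\Pr(A_0>t),\ \Pr(A_1>t,R_1>y)\}.$$
The two terms are the values of the expression in (2) at $t_1=1$ and $t_1=t$. This coupling therefore attains $H_1$.

**Part (c).** By (A.1),
$$\Pr(S(0)>S(1)|X,U,W)\ge(\Pi_0-\Pi_1)^+=\int_0^1I\{\Pi_1\le t<\Pi_0\}\,dt.$$
Given $X$, the integrand has mean at least $\{\Pr(\Pi_0>t|X)-\Pr(\Pi_1>t|X)\}^+$. Both inequalities are equalities in the structure that Appendix A.1 builds from the comonotone coupling. ∎

### A.5 Proofs of Lemma 2 and Theorem 4

**Lemma 2.** For $a_0\le a_1$,
$$a_0I\{r_1>y\}\le a_0-\omega(a_0,y)+\omega(a_1,y)I\{r_1>y\}.$$
Integrating over $y\in[0,1]$ and subtracting $a_0r_0$ gives $a_0(r_1-r_0)\le g_0(a_0,r_0)+g_1(a_1,r_1)$. Taking means under the extremal coupling shows that $B(\omega)\ge\overline\Delta$.

For the converse and $t<1$, let $u_N(t,y,x)$ be the smallest minimizer of
$$u\mapsto\Pr(t<A_0\le u|X=x)+\Pr(A_1>u,R_1>y|X=x)\tag{A.4}$$
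over the multiples of $1/N$ in $(t,1]$. By right-continuity, the minimum tends to $H_1(t,y|x)$ as $N\to\infty$. Put
$$\omega_N(a,y,x)=\int_0^1I\{u_N(t,y,x)<a\}\,dt.$$
This is a weight function, and $a-\omega_N=\int_0^1I\{t<a\le u_N\}\,dt$. Hence $\rho B(\omega_N)+E[A_0R_0]$ is the expected integral over $(t,y)\in[0,1]^2$ of the minimum in (A.4). Dominated convergence gives $B(\omega_N)\to\overline\Delta$.

It remains to smooth $\omega_N$. Extend it by zero to $a<0$ and to $y\notin[0,1]$. Average $\omega_N(a-\delta v,y-\delta v',x)$ over independent $v,v'$ with a fixed infinitely differentiable density supported in $[0,1]$. The result is a smooth weight function.

A shift of $y$ by at most $\delta$ changes each $g_d$ by at most $2\delta$, and $\omega_N$ is left-continuous in $a$. As $\delta\to0$, the smoothed $g_d$ therefore converge pointwise and boundedly, so the value of $B$ converges to $B(\omega_N)$. ∎

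**Theorem 4(a).** Fix a fold and condition on the other folds. Let $g_d$, $\Gamma_d$, and $\nu_d$ be built from $\hat\omega_\ell$ and the true nuisance functions. Assumption 2 and $g_d(0,r)=0$ give $\nu_d(X)=E[g_d(A_d,R_d)|X]$ in all three cases.

Write $e_\pi=\hat\pi-\pi$, and define $e_\mu$ and $e_h$ likewise. Given $(D=d,X,M)$, the mean of $\hat\Gamma_d$ in the three cases is
$$g_d(\hat\pi,\hat\mu)-\partial_ag_d(\hat\pi,\hat\mu)e_\pi-\partial_rg_d(\hat\pi,\hat\mu)\big(e_\mu-e_\pi e_\mu/\hat\pi\big),$$
$$\pi\,E[g_d(\hat\pi,Y)/\hat\pi\mid D=d,S=1,X,M]-\hat he_\pi,$$
$$\pi\{g_d(1,\hat\mu)-\partial_rg_d(1,\hat\mu)e_\mu\}.$$
By Taylor's theorem, these differ from the conditional mean of $\Gamma_d$ by $O(e_\pi^2+e_\mu^2)$, $O(e_\pi^2+|e_\pi e_h|)$, and $O(e_\mu^2)$, respectively. In the second case, we expand $a\mapsto g_d(a,Y)/a$ around $\pi$. Its derivative is Lipschitz on $[\epsilon,1]$, and $\pi$ times its derivative at $\pi$ has conditional mean $h$.

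Assumption 7(c) and the Cauchy–Schwarz inequality now yield
$$E[\hat\zeta]-\rho B(\hat\omega_\ell)=\sum_{d=0}^1E\left[\frac{I\{D=d\}(\hat\Gamma_d-\Gamma_d)}{\hat p_d}+\Big(\frac{p_d}{\hat p_d}-1\Big)(\nu_d-\hat\nu_d)\right]=o_p(n^{-1/2}).$$
Similarly, $E[\hat\chi]-\rho=E[(p_0/\hat p_0-1)(s_0-\hat s_0)]=o_p(n^{-1/2})$.

The scores are bounded and Lipschitz in the nuisance functions and in $(g_d,\nabla g_d)$. Assumption 7 thus gives $\|\hat\zeta-\zeta^*\|+\|\hat\chi-\chi\|=o_p(1)$. Applying Chebyshev's inequality within each fold and summing over folds, we obtain
$$\frac1n\sum_i(\hat\zeta_i-B_n\hat\chi_i)=\frac1n\sum_i\big\{\zeta_i^*-E[\zeta^*]-B_n(\chi_i-\rho)\big\}+o_p(n^{-1/2}).$$
The left side equals $(\hat B-B_n)\,n^{-1}\sum_i\hat\chi_i$. Moreover, $B_n\to B(\omega^*)$ and $n^{-1}\sum_i\hat\chi_i\to\rho$ in probability. The central limit theorem gives a normal limit for $\sqrt n(\hat B-B_n)$ with variance $\mathrm{Var}(\zeta^*-B(\omega^*)\chi)/\rho^2$. The $L_2$ convergence of the scores and the law of large numbers show that $\hat\sigma^2$ is consistent for this variance.

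**Theorem 4(b).** For $\omega=\min\{a,\tilde c(y,x)\}$, we have
$$\rho B(\omega)+E[\Pi_0R_0]=E\left[\int_0^1\Lambda_y(\tilde c(y,X))\,dy\right],$$
where
$$\Lambda_y(u)=E\big[(\Pi_0-u)^++\min\{\Pi_1,u\}I\{R_1>y\}\,\big|X\big].$$
Under the coupling $\Pi_0=\min\{\Pi_1,c(R_1,X)\}$ and at $u=c(y,X)$, the variable inside this expectation equals $\Pi_0I\{R_1>y\}$. By Theorem 3(b), the choice $\tilde c=c$ therefore gives $B(\omega)=\overline\Delta$.

The derivative $\Lambda_y'(u)=\Pr(\Pi_1>u,R_1>y|X)-\Pr(\Pi_0>u|X)$ is uniformly Lipschitz, because the densities are bounded. It vanishes at $u=c(y,X)$ by (3) and the strict monotonicity of $c$. Hence, for a constant $C'$,
$$0\le B(\hat\omega_\ell)-\overline\Delta\le C'\int_0^1\|\hat c_\ell(y,X)-c(y,X)\|^2dy=o_p(n^{-1/2}),$$
and the claim follows from part (a). ∎
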